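# Spectrahedra Whose Projections Are Spectrahedra

Claude

*Autonomous unpublished manuscript*

**Abstract.** All projections of polytopes and ellipsoids are spectrahedra. We ask which other compact, full-dimensional spectrahedra in $\mathbb R^m$, $m\ge 3$, have this property. Any such body that is not a polytope is shown to be smooth and strictly convex, and projection never raises the degree of its boundary. Ellipsoids are not the only smooth examples: we exhibit a family of quartic spectrahedra, in all dimensions, that is closed under projection.

We then turn to rigid convexity, which is necessary for being a spectrahedron and is sufficient in the plane. For a smooth, strictly convex, rigidly convex body with irreducible algebraic boundary, one inequality decides whether all projections are rigidly convex. If the boundary is strictly hyperbolic and has no real points at infinity, the inequality decides whether they are all spectrahedra. Bodies with analytic boundary that are rigidly convex together with all their projections approximate every body sufficiently $C^{m+5}$-close to a ball, but they approximate no polytope.

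**Key words:** Semidefinite programming, convex geometry, rigid convexity, projections.

## 1. Introduction and Motivation

A *spectrahedron* is a set of the form $\{x\in\mathbb R^m \mid Q_0+\sum_i x_iQ_i\succeq 0\}$, where the $Q_i$ are real symmetric matrices. A *body* is a compact convex set with nonempty interior. Projections are orthogonal, and the image of a body is regarded as a body in the target subspace.

DEFINITION 1. A body is *totally spectrahedral* if it and all its projections are spectrahedra.

The notion is affinely invariant. It says that, in every coordinate system, variables can be eliminated from the matrix inequality, as Fourier–Motzkin elimination does for linear inequalities.

Ramana and Goldman [11, Section 3.1] compared spectrahedra with polyhedra. They showed that exposedness of faces carries over, while closure under projections and under polars does not. In this paper we investigate which spectrahedra retain these closure properties. The evident examples are polytopes and ellipsoids. We know of no others in the literature that are totally spectrahedral in dimension three or more.

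### 1.1. Background

Helton and Vinnikov [4] showed that spectrahedral bodies are *rigidly convex*, and that the converse holds in the plane. Kummer and Netzer [9] recently proved the converse for strictly hyperbolic boundaries in all dimensions. A counterexample to the general converse is given in [10].

In general, little of this structure survives projection. Every convex semialgebraic set in the plane is a projection of a spectrahedron (Scheiderer [13]). Sinn and Sturmfels [14] determined the degrees of the boundaries of generic projections, and these are typically large.

For polars, Saunderson, Parrilo and Willsky [12] asked which spectrahedra have a spectrahedral polar. Further examples were found by Kobert and Scheiderer [8].

### 1.2. Notation

The *minimal polynomial* of a semialgebraic body $G$ is the product of the distinct irreducible polynomials that vanish on an open piece of $\partial G$. Its degree is the *degree* of $G$. Its factors are real and irreducible over $\mathbb C$.

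For a real polynomial $p$ of degree $d$ with $p(0)\ne0$, define the *eigenvalues* $\lambda_i(x)$ by

$$p(tx)=p(0)\prod_{i=1}^d\bigl(1-t\lambda_i(x)\bigr).$$

We call $p$ a *real zero polynomial* if the eigenvalues are real for all real $x$. It is *strictly hyperbolic* if they are also distinct for $x\neq0$. A body with the origin in its interior is *rigidly convex* if it equals $\{x\mid\lambda_i(x)\le1\ \forall i\}$ for a real zero polynomial. The minimal polynomial can then be used.

A body is *totally rigidly convex* if it and all its projections are rigidly convex. We will mostly need only the weaker property

**(P)** $G$ and its projections onto hyperplanes are rigidly convex.

We say that $p$ satisfies the *tangent inequality* if

$$|z^T\nabla p(z)|\le|\bar z^{\,T}\nabla p(z)|\qquad\text{for all } z\in\mathbb C^m \text{ with } p(z)=0. \tag{1}$$

A body is *smooth* if each boundary point has a unique supporting hyperplane. The projection onto $v^\perp$, extended complex linearly, is denoted by $\pi_v$. "Generic" means outside a semialgebraic set of lower dimension.

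A nonconstant real meromorphic function on a compact real algebraic curve is *real fibered* if it takes values in $\mathbb R\cup\{\infty\}$ only at real points.

### 1.3. Preliminaries

We use semialgebraic stratifications freely [2], together with the following known facts.

- Spectrahedral bodies are rigidly convex. A rigidly convex body is a spectrahedron if it is planar [4], or if it is defined by a strictly hyperbolic polynomial [9, Theorem 1]. The last fact is used only in Corollary 1.
- Every face of a spectrahedron is exposed [11, Corollary 1].
- The minimal polynomial of a rigidly convex body remains a real zero polynomial when the origin is moved to any interior point [3].
- A body in dimension at least three is a polytope if all its plane sections through one interior point are polygons [7].
- Under a dominant morphism from a smooth irreducible complex variety to a projective space, the preimage of a generic linear subspace of positive dimension is smooth and irreducible (Bertini's theorem [6]).

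We also record three simple consequences of the definitions.

1. A real fibered function is unramified at real points. By the open mapping theorem, a function is real fibered as soon as all but finitely many of its fibers over real values consist of real points.
2. Let $f$ be a factor of the minimal polynomial of a rigidly convex body $G$. The tangent hyperplane at a smooth real zero of $f$ misses $\mathrm{Int}(G)$. Otherwise, turning a tangent line slightly about an interior point would produce nonreal zeros.
3. A body that is a Hausdorff limit of rigidly convex bodies of degree at most $d$ is rigidly convex of degree at most $d$. Indeed, the eigenvalues are uniformly bounded on the unit sphere, so the polynomials normalized by $p(0)=1$ have a convergent subsequence.

### 1.4. Brief Summary of the Main Results

In Section 2, we construct totally spectrahedral bodies that are neither polytopes nor ellipsoids (Theorem 1).

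In Section 3, we show that a body with property (P) in dimension $m\ge3$ is a polytope or else is smooth and strictly convex. In the second case, projection onto a hyperplane does not raise the degree (Theorem 2). We then show that, among smooth, strictly convex, rigidly convex bodies, the tangent inequality characterizes total rigid convexity, provided the minimal polynomial is irreducible or has a definite leading form (Theorem 3).

Section 4 concerns the size of the class. Totally rigidly convex bodies with analytic boundary approximate every body in a $C^{m+5}$-neighborhood of the ball (Theorem 4). On the other hand, for $m\ge 3$ their plane sections lie inside their osculating parabolas, and they approximate no polytope (Theorem 5). If the polar must be a spectrahedron as well, only polytopes and ellipsoids remain (Corollary 2).

## 2. A Family Closed under Projection

Let $q$ be a strictly concave quadratic polynomial and $\ell$ an affine function on $\mathbb R^m$, such that

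$$\ell(x)\le0\ \Rightarrow\ q(x)<0. \tag{2}$$

Let $\mathcal F_m$ be the family of all bodies of the form

$$G(q,\ell)=\{x\mid \ell(x)\ge0,\ q(x)\ge\ell(x)^{3/2}\}.$$

An example is $\{x\mid |x|^2+(\tfrac12+\tfrac14x_1)^{3/2}\le1\}$.

THEOREM 1. *Every member of $\mathcal F_m$ is a spectrahedron given by matrices of size $2m+2$. For $m\ge2$, its projections onto hyperplanes belong to $\mathcal F_{m-1}$. Hence it is totally spectrahedral. If $m\ge2$ and $\ell$ is not constant, it is neither a polytope nor an ellipsoid.*

*Proof.* Let $\kappa>0$ be the maximum of $q/\ell$ on the ellipsoid $\{q\ge0\}$. The strictly convex quadratic $\kappa\ell-q$ has a local minimum with value zero. It therefore equals $|w(x)|^2$ for an affine map $w:\mathbb R^m\to\mathbb R^m$. Put

$$Q(x)=\begin{bmatrix}\kappa&\ell&w^T&0\\ \ell&\kappa\ell&0&w^T\\ w&0&\ell I&0\\ 0&w&0&I\end{bmatrix}.$$

If $Q(x)\succeq0$, then $\ell>0$, since $\ell=0$ would force $w=0$ and $q=0$, contrary to (2). For $\ell>0$, the Schur complement of the lower right $2m\times2m$ block is

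$$\begin{bmatrix}q/\ell&\ell\\ \ell&q\end{bmatrix},$$

which is positive semidefinite iff $q\ge\ell^{3/2}$. This proves the first assertion.

Now write the variables as $(x,s)$, where the scalar $s$ is to be eliminated. After an affine change of $s$, we have $q=q_0(x)-s^2$ and $\ell=\ell_0(x)+bs$. Taking $s=0$ shows that $(q_0,\ell_0)$ satisfies (2). Define

$$\beta=\tfrac38b^2,\qquad \ell_1=\ell_0+\beta^2,\qquad q_1=q_0+\tfrac32\beta\ell_0+\beta^3.$$

If $\ell_1\le0$, then $q_1\le q_0-\frac12\beta^3<0$. Thus $(q_1,\ell_1)$ satisfies (2). We claim that the projection is $G(q_1,\ell_1)$.

Where $\ell_1\ge0$, put $\tau=\sqrt{\ell_1}-\beta$. Then $\ell_0=\tau^2+2\beta\tau$, and

$$q_1-\ell_1^{3/2}=q_0-\tau^2\left(\tau+\tfrac32\beta\right). \tag{3}$$

Since $\tau\ge-\beta$, the set $G(q_1,\ell_1)$ lies in $\{q_0\ge0\}$, as does the projection. On this ellipsoid $\ell_0>0$, and hence $\tau>0$. The convex function $s^2+(\ell_0+bs)^{3/2}$ is stationary at $s=-\frac34b\tau$, where $\ell_0+bs=\tau^2$. Its minimum is therefore $\tau^2(\tau+\frac32\beta)$, and the claim follows from (3).

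Finally, if $\ell$ is not constant, there are affine coordinates $(\ell,y)$ in which the body is $\{|y|^2\le c(\ell)-\ell^{3/2}\}$, with $c$ quadratic. The body is strictly convex, and for an ellipsoid the right side would be quadratic in $\ell$. □

## 3. Bodies with Rigidly Convex Projections

A line in $\pi_vG$ is the image of a plane section of $G$. Its intersections with the algebraic boundary come from tangents of that section parallel to $v$. We therefore begin with plane curves whose parallel tangents are all real.

### 3.1. Plane Curves

Let $f(z_1,z_2)$ be an irreducible real zero polynomial of degree $d\ge2$, and let $C$ be the compact Riemann surface of its zero set. Consider the direction and the slope,

$$\alpha=z_2/z_1,\qquad \sigma=dz_2/dz_1 .$$

The function $\alpha$ is real fibered of degree $d$. Let $\delta$ be the degree of $\sigma$, and let $r$ be the number of real points of $C$ at infinity.

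LEMMA 1. *The following are equivalent:*

1. *$\sigma$ is real fibered.*
2. *$\delta=d-r$.*
3. *$f$ satisfies the tangent inequality.*

*When they hold, every positive eigenvalue of $f$ is locally convex wherever it is simple.*

*Proof.* The complement of the real locus of a connected real curve has at most two components. Here they are $C^+=\{\mathrm{Im}\,\alpha>0\}$ and its conjugate. Orient the real locus as the boundary of $C^+$, so that $\alpha$ increases along it and has topological degree $d$.

At a real point, rotate the coordinates so that $\alpha$ has a finite value $\alpha_0$. Then $\alpha$ is a local coordinate, and

$$\sigma-\alpha=z_1\Big/\frac{dz_1}{d\alpha}.$$

At a finite point $z_1\ne0$, so $\sigma\ne\alpha$. At a point at infinity, $z_1$ has a pole of some order $k$, and $\alpha-\sigma\sim(\alpha-\alpha_0)/k$. Thus $\alpha$ and $\sigma$ coincide exactly $r$ times on the real locus, and each time $\alpha$ overtakes $\sigma$. The topological degree of $\sigma$ on the real locus is therefore $d-r\ge0$.

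If $\delta=d-r$, every real value has $\delta$ real preimages, so $\sigma$ is real fibered. Conversely, if $\sigma$ is real fibered, then $\mathrm{Im}\,\sigma$ has constant sign on $C^+$, and the topological degree is $\pm\delta$ accordingly. The sign must be positive. Hence $\delta=d-r$, and

$$\mathrm{Im}\,\sigma\cdot\mathrm{Im}\,\alpha\ge0. \tag{4}$$

Inequality (4) in turn implies that $\sigma$ is real fibered, by the open mapping theorem. At all but finitely many points, $\nabla f$ is a nonzero multiple of $(\sigma,-1)$. So (1) reads $|\sigma-\alpha|\le|\sigma-\bar\alpha|$, which is (4).

For the last assertion, a positive simple eigenvalue gives a real branch $z(\theta)=(\cos\theta,\sin\theta)/\lambda(\theta)$. By (4), its tangent turns in the same sense as its radius vector. Hence $0\le\det(z',z'')=(\lambda+\lambda'')/\lambda^3$, which is the convexity condition for a function homogeneous of degree one. □

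### 3.2. Silhouettes

Let $G\subset\mathbb R^m$, $m\ge3$, be rigidly convex, with $0\in\mathrm{Int}(G)$. Let $f$ be an irreducible factor of its minimal polynomial, with degree $d$ and complex zero set $X$. Let $X^0$ be the Zariski open set of smooth points at which the Gauss map $z\mapsto[\nabla f(z)]\in\mathbb P^{m-1}$ is a local isomorphism. We call $f$ *curved* if $X^0\ne\emptyset$.

For curved $f$, let $\Sigma(f)$ be the interior of $X^0\cap\partial G$ relative to $\partial G$. The curvature is positive on $\Sigma(f)$, so its outer unit normals form a nonempty open subset $\Omega(f)$ of the sphere.

By Bertini's theorem, a generic plane $\Pi$ through the origin cuts $X$ in an irreducible curve of degree $d$. This curve meets $X^0$, and $\Pi$ is transversal to $X^0$. The degree of its slope has the same value $\delta(f)$ for all generic $\Pi$. These curves are dense in $X$, since every complex vector lies in the complexification of a real plane. Consequently, $f$ satisfies (1) iff its restrictions to generic planes through the origin do.

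LEMMA 2. *Let $f$ be curved, and let $v$ be generic among the vectors orthogonal to some member of $\Omega(f)$. There is an irreducible real polynomial $f_v$ on $v^\perp$, of degree $\delta(f)$ and with $f_v(0)\ne0$, such that:*

1. *$f_v$ vanishes on the open piece of $\partial(\pi_vG)$ whose normals lie in $\Omega(f)$.*
2. *For a generic plane $\Pi$ containing $0$ and $v$, the map $\pi_v$ is a bijection from the points of $X^0\cap\Pi$ with tangent parallel to $v$ onto the zeros of $f_v$ on the line $\pi_v\Pi$. A point is real iff its image is.*
3. *If $f$ satisfies the tangent inequality, so does $f_v$.*

*Proof.* By Bertini's theorem, $P_v=\{z\in X^0\mid v^T\nabla f(z)=0\}$ is irreducible of dimension $m-2$. Its image under $\pi_v$ contains the piece of boundary in assertion 1. The closure of the image is therefore an irreducible hypersurface, and we let $f_v$ be its equation.

For generic $v$, the polynomial $t\mapsto f(z+tv)$ has $d$ simple roots at $z=0$, and hence for all $z$ near $0$. So $f_v(0)\ne0$. It follows that a generic line through the origin meets $\{f_v=0\}$ in $\deg f_v$ distinct points, all in $\pi_vP_v$.

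A plane curve that is not a line is birational to its dual. Thus, for a generic pair $v\in\Pi$, the set $P_v\cap\Pi$ consists of $\delta(f)$ points with distinct tangent lines. This gives the degree and the bijection, which commutes with conjugation.

At a generic $z\in P_v$, the gradient $\nabla f_v(\pi_vz)$ is a multiple of $n=\nabla f(z)$. Since $v$ is real and $n^Tv=0$, we have $n^T\pi_vz=n^Tz$ and $n^T\overline{\pi_vz}=n^T\bar z$. This proves assertion 3. □

LEMMA 3. *Suppose that $G$ has property (P), and let $f$ be curved. The conditions of Lemma 1 hold on a generic plane through the origin that is orthogonal to some member of $\Omega(f)$. In particular, $\delta(f)\le\deg f$.*

*Proof.* These planes form an open set. For a generic one, Lemma 2 applies to all but finitely many directions $v$ in it. The polynomial $f_v$ divides the minimal polynomial of $\pi_vG$, so it is a real zero polynomial. Hence the fiber of the slope over $v$ is real. □

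The origin in these lemmas may be any interior point of $G$.

### 3.3. A Dichotomy

THEOREM 2. *Let $G\subset\mathbb R^m$, $m\ge3$, have property (P). Then either $G$ is a polytope, or $G$ is smooth and strictly convex. In the second case, $\deg\pi_vG\le\deg G$ for every $v\ne0$.*

*Proof.* We assume that $m=3$ in the first three steps.

*Step 1: only finitely many extreme points are nonsmooth.* Otherwise there is an analytic arc $\gamma$ of such points. The normal cone at $x\in\gamma$ is orthogonal to $\gamma$, so it is generated by two independent unit vectors $n_1(x),n_2(x)$. After shortening $\gamma$, these are continuous. The point $\pi_vx$ lies on $\partial(\pi_vG)$ iff

$$R_x(v):=(v^Tn_1(x))(v^Tn_2(x))\le0.$$

The normal cone is not constant, since $\gamma$ is not straight. So there are nearby points $x,x'\in\gamma$ for which $R_x$ and $R_{x'}$ are not positively proportional. Their product is then negative somewhere, say $R_x(v)<0<R_{x'}(v)$.

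The minimal polynomial of $\pi_vG$ vanishes on $\pi_v\gamma$ near $\pi_vx$, and hence on the whole arc. But $\pi_vx'$ is an interior point. This contradicts rigid convexity.

*Step 2: the curvature is bounded on each $\Sigma(f)$.* By compactness, it suffices to work near a point $x_0$ in the closure of $\Sigma(f)$. Let $u_0$ be the normal at a nearby point of $\Sigma(f)$ other than $x_0$. The plane through $x_0$ orthogonal to $u_0$ meets $\mathrm{Int}(G)$, and we move the origin to a point of this intersection.

Let $\lambda_1,\dots,\lambda_k$ be the eigenvalues of $f$ that equal $1$ at $x_0$. Their sum is analytic near $x_0$. Fix $a_0\perp u_0$ independent of $x_0$. For $x$ near $x_0$ and $a$ near $a_0$, the plane spanned by $x$ and $a$ has a normal in $\Omega(f)$. By Lemmas 1 and 3 and continuity,

$$a^T\nabla^2\lambda_i(x)\,a\ge0\qquad(i=1,\dots,k)$$

wherever these eigenvalues are distinct. The sum of these $k$ numbers is bounded, so each is bounded. Since $a$ ranges over a ball, the Hessians are bounded. The gauge of $G$ is one of the $\lambda_i$ along $\Sigma(f)$ near $x_0$, and the claim follows.

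*Step 3: the dichotomy for $m=3$.* Let $h$ be the support function of $G$. Divide the unit sphere into finitely many open cells, arcs and points, so that $x(u)=\nabla h(u)$ is analytic and of constant rank on each open cell. Rank one is excluded by Step 1. By Step 2, there is $c>0$ such that

$$dx^Tdu\ge c\,|du|^2\quad\text{on the cells of rank two}. \tag{5}$$

Let $F(u)$ be the face of $G$ with normal $u$. Suppose that a great circle $v^\perp$ through $u$ enters a cell of rank two on one side of $u$. Then $\pi_vF(u)$ is a point. Otherwise it would be an edge of the planar spectrahedron $\pi_vG$, and its endpoint on that side would not be exposed. Thus $F(u)$ is a point whenever there are two such circles.

Suppose that both ranks zero and two occur. Then some analytic arc separates a cell on which $x(u)$ equals a constant $x_1$ from a cell of rank two. By the preceding paragraph, $F(u)=\{x_1\}$ along the arc. Take curves $u_\varepsilon(s)$ in the second cell that converge in $C^2$ to a compact subarc. Then $x(u_\varepsilon(s))\to x_1$ uniformly. Integration by parts gives

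$$\int\frac{d\,x(u_\varepsilon(s))}{ds}^{T}u_\varepsilon'(s)\,ds\to0,$$

which contradicts (5). So all cells have the same rank.

If the rank is zero, $G$ is a polytope. If it is two, every $F(u)$ is a point, so $G$ is strictly convex and $h$ is $C^1$ away from the origin. Then (5) shows that $h(u)-c|u|$ is convex along generic lines, and hence convex. Thus $G$ has a ball as a Minkowski summand, and is smooth.

*Step 4: general $m$.* Property (P) passes to sections by subspaces $E$, since $\pi_v(G\cap E)=\pi_vG\cap E$ for $v\in E$. So each three-dimensional section through the origin is of one of the two types. Sections that share a plane are of the same type, and hence all are. If they are polytopes, so is $G$ [7]. Otherwise $G$ is smooth and strictly convex, because a failure of either property shows in a plane section through the origin.

*Step 5: the degree.* Suppose that $G$ is smooth and strictly convex. Its Gauss map is a semialgebraic homeomorphism. So every factor $f$ is curved, and the sets $\Omega(f)$ cover the sphere up to a set of lower dimension. For generic $v$, they cover a dense subset of the unit sphere of $v^\perp$. The irreducible factors of the minimal polynomial of $\pi_vG$ are then exactly the polynomials $f_v$ supplied by Lemma 2. By Lemma 3,

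$$\deg\pi_vG\le\sum_f\delta(f)\le\deg G.$$

Observation 3 of Section 1.3 extends this bound to every $v$. □

For instance, the $3\times3$ elliptope, a bounded circular cylinder and a half-ball in $\mathbb R^3$ each have a planar projection that is not a spectrahedron.

### 3.4. A Characterization

THEOREM 3. *Let $G\subset\mathbb R^m$, $m\ge3$, be a rigidly convex body that is not a polytope, with $0\in\mathrm{Int}(G)$ and minimal polynomial $p$. Each of the following implies the next:*

1. *$G$ is smooth and strictly convex, and $p$ satisfies the tangent inequality.*
2. *$G$ is totally rigidly convex.*
3. *$G$ has property (P).*

*If $p$ is irreducible, or if its leading form is definite, the three are equivalent.*

*Proof.* Note that $p$ satisfies (1) iff each of its irreducible factors does. Assume condition 1, and let $v$ be generic. As in Step 5 above, the factors of the minimal polynomial of $\pi_vG$ are the $f_v$.

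By Lemmas 1 and 2, the zeros of $f_v$ on a generic line through the origin are real. They are images of lines tangent to $\{f=0\}$ at smooth real points, and these lines miss $\mathrm{Int}(G)$. So the minimal polynomial of $\pi_vG$ is a real zero polynomial whose first zero on a generic ray lies on the boundary. By continuity of eigenvalues, $\pi_vG$ is rigidly convex.

Moreover, $\pi_vG$ satisfies condition 1 by Lemma 2, and its degree is at most $\deg G$ by Lemma 1. By induction, the projections onto a dense set of subspaces of each dimension $k\ge2$ are rigidly convex, of degree at most $\deg G$. Passing to limits gives condition 2.

That 2 implies 3 is trivial. Assume condition 3. By Theorem 2, $G$ is smooth and strictly convex.

If $p$ is irreducible, then $\Omega(p)$ is dense. Lemma 3 then applies to a generic plane through the origin, and (1) follows.

If the leading form is definite, then $r=0$ for every factor $f$ and every plane. Lemma 3 gives $\delta(f)=\deg f$. So the conditions of Lemma 1 hold on all generic planes, and (1) follows again. □

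COROLLARY 1. *Let $G\subset\mathbb R^m$, $m\ge3$, be rigidly convex. Suppose that its minimal polynomial $p$, of degree $d$, is strictly hyperbolic and has a definite leading form. Then the following are equivalent:*

1. *$G$ is totally spectrahedral.*
2. *$p$ satisfies the tangent inequality.*
3. *The projection of $G$ onto a generic hyperplane has degree $d$.*

*Proof.* The real zeros of $p$ form $d/2$ disjoint, nested, compact analytic hypersurfaces. The innermost is $\partial G$, so $p$ is irreducible and $G$ is smooth and strictly convex. Conditions 2 and 3 are equivalent by Lemmas 1 and 2, and 1 implies 2 by Theorem 3.

Assume condition 2. By Lemma 1, the hypersurfaces bound convex bodies $G_1,\dots,G_{d/2}$, which are strictly convex by analyticity. For generic $v$, a dense subset of each $\partial(\pi_vG_i)$ lies in $\pi_vP_v$. So $p_v$ has degree $d$ and vanishes on $d/2$ disjoint nested boundaries. Thus $\pi_vG$ inherits both the hypothesis and condition 2.

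By induction and passage to limits, for every projection $\pi$ there is a nonzero polynomial of degree at most $d$ vanishing on all the $\partial(\pi G_i)$. It has $d$ distinct nonzero roots on each line through the origin. It is therefore strictly hyperbolic, and $\pi G$ is a spectrahedron by [9]. □

By comparison, the silhouette of a generic hypersurface of degree $d$ has degree $d(d-1)$.

## 4. The Size of the Class

### 4.1. Approximation near the Ball

Up to affine equivalence, the bodies of Section 2 depend on finitely many parameters. We now show that the totally rigidly convex bodies are far more numerous. The proof combines a one-variable building block with the classical decomposition of a function into plane waves [5].

THEOREM 4. *For each $m\ge2$ there is $c_m>0$ with the following property. Every body whose radial function is within $c_m$ of $1$ in the $C^{m+5}$ norm is a $C^2$ limit of totally rigidly convex bodies with real analytic boundary.*

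The planar projections of the approximating bodies are spectrahedra by [4]. For the bodies themselves, and their projections, in dimension three or more, we prove only rigid convexity.

Fix a small $\varepsilon>0$. For $0<\eta\le1$, consider the curve

$$y^2=s^2+\eta^2,\qquad t=s-\varepsilon sy, \tag{6}$$

and on it the function $\psi=\frac13y^3-\frac\varepsilon2s^2y^2$. Differentiation gives $d\psi=sy\,dt$. At all complex points of the curve,

$$|s|^2+|y|^2\le C(1+|t|), \tag{7}$$

where $C$ depends only on $\varepsilon$.

Over $-5\le t\le5$ the curve has four disjoint real analytic branches. Two have $|s|\le10$, one for each sign of $y$, and on them $dt/ds$ is close to $1$. The other two have $y>0$ and $\frac34\le\pm\varepsilon s\le\frac54$, and on them $dt/ds\le-\frac12$.

Let $\psi_1(t),\dots,\psi_4(t)$ be the corresponding values of $\psi$, where $\psi_1$ belongs to the branch with $|s|\le10$ and $y>0$. The formula for $\psi$ shows that

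$$\psi_1>0>\psi_2,\psi_3,\psi_4 .$$

All four are bounded in $C^2[-5,5]$, uniformly in $\eta$. As $\eta\to0$, the function $\psi_1$ converges in $C^2$ to an even function $\psi_0$. For $t\ge0$, this limit is given by $t=s-\varepsilon s^2$ and $\psi_0=\frac13s^3-\frac\varepsilon2s^4$. Hence

$$\left\|\psi_0-\tfrac13|t|^3\right\|_{C^4[-5,5]}=O(\varepsilon). \tag{8}$$

LEMMA 4. *There is $\theta>0$, depending only on $m$ and $\varepsilon$, with the following property. Let*

$$F(x)=|x|^2-1+q(x)+\sum_{j=1}^Jw_j\,\psi_1(a_j^Tx-b_j),\qquad |x|\le2,$$

*where $|a_j|=1$, $|b_j|\le3$, $w_j>0$, $\sum_j w_j\le\theta$, and $q$ is a polynomial of degree at most two with coefficients bounded by $\theta$. Then $\{F\le0\}$ is a totally rigidly convex body with analytic boundary.*

*Proof.* Put $N=4^J$. For $I\in\{1,2,3,4\}^J$, let $F_I$ be obtained from $F$ by using the branch $\psi_{I_j}$ in the $j$th term. Then $F_I\le F$. For small $\theta$, all the $F_I$ are $C^2$-close to $|x|^2-1$. In particular, $G=\{F\le0\}$ is a body with analytic boundary.

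Take any orthogonal decomposition $x=(x',x'')$, allowing $x'=x$. For complex $x'$, consider the following system in the unknowns $x'',s_j,y_j$. It consists of the equations (6) with $t_j=a_j^Tx-b_j$, together with

$$2x''+\nabla_{x''}q+\sum_jw_js_jy_j\,a_j''=0. \tag{9}$$

By (7), for small $\theta$ every solution satisfies $|x''|\le C(1+|x'|)$. The solution set is therefore bounded, and so finite. Substituting $s_jy_j=(s_j-t_j)/\varepsilon$ makes (9) linear. The remaining $2J$ equations are quadratic, so Bézout's theorem allows at most $N$ solutions.

For real $|x'|\le\frac32$, each $F_I(x',\cdot)$ has a nondegenerate interior minimum, with analytic value $f_I(x')$. These minima give $N$ distinct solutions. Hence there are exactly $N$ solutions for generic complex $x'$.

Regard $F$ as a polynomial in $x,s_j,y_j$, and let $P(x')$ be the product of its values at the $N$ solutions. This function is holomorphic off a proper subvariety. By (7), it is $O((1+|x'|)^{2N})$. By the theorems of Riemann and Liouville, it is a polynomial of degree at most $2N$.

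On the real ball, $P=\prod_If_I$. Each $f_I$ is negative at the origin and positive for $|x'|=\frac32$. So $P$ has $2N$ real zeros, counted with multiplicity, on every line through the origin, and it is a real zero polynomial. The largest of the $f_I$ is $\min_{x''}F$. The body defined by $P$ is therefore the projection of $G$. □

*Proof of Theorem 4.* For $\mu\in C[-3,3]$ and a polynomial $q$ of degree at most two, define

$$A(\mu,q)(t)=q(t)+\int_{-3}^3\mu(b)\,\psi_0(t-b)\,db .$$

This is a bounded linear map into $C^4[-2,2]$.

With $\frac13|t|^3$ in place of $\psi_0$, the map is onto. Indeed, the fourth derivative is then $4\mu$, and the coefficient of $t^3$ can be adjusted by changing $\mu$ on $(2,3)$. Surjective operators form an open set, so by (8) we can fix $\varepsilon$ such that $A$ is onto. By the open mapping theorem, preimages can be chosen with proportionally bounded norm.

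Let $g\in C^{m+5}(\mathbb R^m)$ be supported in $|x|\le3$. Fourier inversion in polar coordinates gives

$$g(x)=\int g_a(a^Tx)\,da,\qquad \|g_a\|_{C^4}\le C\|g\|_{C^{m+5}},$$

where $da$ is the uniform probability measure on the sphere and $g_a$ depends continuously on $a$.

Put $\chi=A(1,0)$, which is analytic on $[-2,2]$, and let $g_0(x)=\int\chi(a^Tx)\,da$. The function $g_0$ is radial. If $\|g\|_{C^{m+5}}$ is small, then $\chi+g_a=A(\mu_a,q_a)$, with $0<\mu_a<2$ and with the coefficients of $q_a$ bounded by $1$.

Take Riemann sums in $a$, then in $b$, and then let $\eta\to0$. This shows that on $|x|\le2$ the function $g_0+g$ is a $C^2$ limit of functions

$$q(x)+\sum_jw_j\psi_1(a_j^Tx-b_j)$$

with $w_j>0$, $\sum_j w_j\le12$, and $q$ uniformly bounded. Fix $\gamma>0$ so small that Lemma 4 applies to the resulting approximations of

$$F_g=|x|^2-1+\gamma\bigl(g_0(x)-g_0(e_1)+g(x)\bigr).$$

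Then $\{F_g\le0\}$ is a limit of the required kind.

It remains to realize the given body in this form. For $g=0$ we have $F_g=\Phi(|x|)$, where $\Phi(1)=0$ and $\Phi'(1)>0$. Let $R$ be the given radial function. Let $\zeta$ be a smooth function supported in $[\frac12,2]$ and equal to $1$ near $1$, and put

$$g(x)=-\gamma^{-1}\zeta(|x|)\,\Phi\bigl(R(x/|x|)\bigr).$$

If $R-1$ is small in $C^{m+5}$, so is $g$. The convex function $F_g$ is negative at the origin and vanishes where $|x|=R(x/|x|)$, which completes the proof. □

### 4.2. Osculating Parabolas

Theorem 4 does not extend to all bodies. The obstruction comes from the maximum principle argument that Ahlfors used for the Schwarz lemma [1].

Recall that the *osculating parabola* at a point of nonzero curvature is the parabola with the same 3-jet as the curve.

THEOREM 5. *Let $G\subset\mathbb R^m$, $m\ge3$, have property (P) and a real analytic boundary. Let $K$ be a section of $G$ by a plane that meets $\mathrm{Int}(G)$. Then $\partial K$ has positive curvature, and $K$ lies inside each of its osculating parabolas. Moreover, no full-dimensional polytope is a Hausdorff limit of such bodies $G$.*

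*Proof.* Take affine coordinates $(x,y)$ in the plane such that the line $y=0$ meets $K$, and now write $\sigma=dx/dy$. We claim that

$$|y|^{-1/2}\text{ is a convex function of }\sigma \tag{10}$$

on every arc of $\partial K$ on which $y\ne0$ and $\sigma$ is finite.

By continuity, we may assume that the origin of these coordinates is interior to $G$, and that the plane is generic through it. The minimal polynomial is irreducible, since $\partial G$ is analytic. By Theorem 3 and Lemma 1, $\partial K$ lies on a curve $C$ on which both $x/y$ and $\sigma$ are real fibered.

Put $\phi=x-\sigma y$, so that $d\phi=-y\,d\sigma$. On $C^+=\{\mathrm{Im}\,\sigma>0\}$, define

$$\Theta=\frac{|\mathrm{Im}\,\phi|}{|y|\,\mathrm{Im}\,\sigma}=\frac{|\mathrm{Im}\,\phi|}{|d\phi|}\cdot\frac{|d\sigma|}{\mathrm{Im}\,\sigma}.$$

On $C^+$ the ratio $x/y$ is finite and nonzero, so $y$ has no zeros there and has the same poles as $x$. At such a pole, $\phi/y=x/y-\sigma$ tends to $0$. Thus $\Theta$ is continuous on $C^+$ and vanishes at the poles.

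At a real point of $C$, use the local coordinate $s=\sigma-\sigma_0$ or $s=-1/\sigma$. This does not change the second expression for $\Theta$. The Laurent series of $\phi$ has real coefficients, and

$$|\mathrm{Im}\,s^j|\le|j|\,|s|^{j-1}|\mathrm{Im}\,s|\qquad(j\in\mathbb Z).$$

Hence $\limsup\Theta\le1$ at the boundary of $C^+$.

Where $\Theta>1$, we have in any holomorphic coordinate

$$\Delta\log\Theta=\frac{|\sigma'|^2}{(\mathrm{Im}\,\sigma)^2}-\frac{|\phi'|^2}{(\mathrm{Im}\,\phi)^2}=\frac{|\sigma'|^2}{(\mathrm{Im}\,\sigma)^2}\left(1-\Theta^{-2}\right)\ge0 .$$

By the maximum principle, $\Theta\le1$ everywhere.

Now let primes denote derivatives with respect to $\sigma$. At a point of the arc, Taylor expansion gives

$$\Theta(\sigma+i\tau)=1+\frac{\tau^2}3\left(\frac{y''}y-\frac32\Big(\frac{y'}y\Big)^2\right)+O(\tau^4).$$

Therefore

$$yy''\le\tfrac32\,y'^2, \tag{11}$$

which is (10). In particular, $y$ is a locally Lipschitz function of $\sigma$, so the curvature is positive.

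Next, consider the osculating parabola at $z\in\partial K$. Choose coordinates so that $y=0$ is its tangent at some other point, with $y(z)>0$. Along the parabola near $z$, the function $y^{-1/2}$ is affine in $\sigma$. So $yy''=\frac32y'^2>0$ at $z$. If $K$ had a point with $y<0$, then (11) would apply to $y+c$ for some $c>0$ and give $y''\le0$, a contradiction. Hence $K$ lies inside the parabola.

Finally, suppose that a sequence of such bodies converges to a polytope. Their sections by a fixed plane through its interior converge to a polygon. Choose a line $y=0$ through the interior of the polygon that misses some edge and is not parallel to it. The limit of $|y|^{-1/2}$ then has a jump at the slope of that edge, which contradicts (10). □

### 4.3. Comparisons with Polyhedra

Theorem 1 shows that closure under projections does not single out polytopes and ellipsoids among spectrahedra. Together with closure under polars, it does. Write $G^\circ=\{y\mid y^Tx\le1\ \forall x\in G\}$.

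COROLLARY 2. *Let $G\subset\mathbb R^m$, $m\ge3$, have property (P), with $0\in\mathrm{Int}(G)$. If $G^\circ$ is rigidly convex, then $G$ is a polytope or an ellipsoid. In particular, these are the only totally spectrahedral bodies in $\mathbb R^m$ whose polar about an interior point is a spectrahedron.*

*Proof.* If $G$ is not a polytope, its minimal polynomial has a curved factor $f$, by Theorem 2. The map $z\mapsto\nabla f(z)/z^T\nabla f(z)$ sends $X=\{f=0\}$ birationally to its dual hypersurface $Y$, which contains an open piece of $\partial G^\circ$.

For a generic real $z\in X$, the hyperplane $\{y\mid y^Tz=1\}$ is tangent to $Y$ at a smooth real point. It therefore misses $\mathrm{Int}(G^\circ)$, which means that $z\in G$. Since $f$ has no zeros in $\mathrm{Int}(G)$, we get $z\in\partial G$.

A generic line through the origin contains $\deg f$ such points, and it meets $\partial G$ twice. Hence $\deg f=2$, and $f$ vanishes on all of $\partial G$. □

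Theorems 4 and 5 bound the closure of the totally rigidly convex bodies with analytic boundary from inside and from outside. We leave its exact description open.
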